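# Aggregation of models, beliefs, and flows under finitely many tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strict weighted averaging axiom places the output of a merged ensemble on the open segment between the outputs of its two parts. Equivalently, every linear functional of the merged output must be a strict average of its two earlier values. We ask which finite families of linear functionals, or *tests*, can do the work of all of them. For continuous rules on a convex set of outputs, three constructions can pass finitely many tests without being weighted averages: (1) using different weights for different coordinates, (2) averaging exponentials, and (3) averaging polynomials and taking their roots. We prove that these are the only obstructions. On a bounded domain, the tests force weighted averaging if and only if their matroid is connected, is not graphic, and has no series pair. We give the exact criterion for every convex domain. In particular, averaging the probability of each event separately forces a linear opinion pool on four or more states, but not on three. Averaging the flow on each edge of a 3-connected network forces a weighted average of flows exactly when the network is not planar.

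## 1. Introduction

This paper asks how much of the weighted averaging axiom has to be imposed in order to obtain a weighted average. In the framework of Hamze Bajgiran and Owhadi (2021), an aggregation rule assigns a vector $f(A)$ to each finite set $A$ of models. Their strict axiom says that, for disjoint $A$ and $B$,

$$f(A\cup B)=\tau f(A)+(1-\tau)f(B)\quad\text{for some }\tau\in(0,1).$$

They prove that such a rule is a weighted average with fixed weights, unless its range lies in a line. By duality, they also identify the axiom with a Pareto condition on all linear comparisons.

Usually only finitely many quantities are compared. A forecaster reports the probabilities of events, and a traffic model reports the load on each road. It is natural to ask that each reported number for $A\cup B$ lie between the corresponding numbers for $A$ and $B$. It is much less clear why the same $\tau$ should serve for all of them. Once $\tau$ may depend on the quantity, the segment typically becomes a full-dimensional polytope. The usual proof, which locates $f(A)$ at the intersection of two lines, is then unavailable.

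We determine when this weaker requirement suffices. For continuous rules on a bounded convex domain, the answer is combinatorial:

*A finite family of tests forces weighted averaging if and only if it does not split into independent parts, it does not consist of potential differences along the edges of a graph, and every nonzero change of the output is detected by at least three tests.*

There are three main results. Theorem 1 gives the criterion for an arbitrary convex domain. Theorem 2 finds all the rules when the first two conditions hold, and Theorem 3 finds them when the first and third hold. No differentiability is assumed, and ensembles are sets, without repetitions or given weights.

Sections 3, 4 and 5 apply these results to preferences, beliefs and flows. Section 6 discusses earlier work. The proofs of the three theorems are in the Appendix.

## 2. Model aggregation

### 2.1. Set up

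Let $d\ge2$, and let $X\subseteq\mathbb R^d$ be convex with nonempty interior. Denote by $X^*$ the collection of its nonempty finite subsets. We identify a model with its output.

**Definition 1.** A ***rule*** is a map $f:X^*\to\mathbb R^d$ with $f(\{x\})=x$. It is ***continuous*** if $x\mapsto f(A\cup\{x\})$ is continuous on $X\setminus A$ for each $A\in X^*$. It is a ***weighted average*** if, for some continuous $w:X\to\mathbb R_{++}$,

$$f(A)=\frac{\sum_{x\in A}w(x)\,x}{\sum_{x\in A}w(x)}\qquad(A\in X^*).$$

**Definition 2.** A ***test*** is a nonzero linear functional $\ell$ on $\mathbb R^d$. A rule ***passes*** $\ell$ if, for all disjoint $A,B\in X^*$, there is $\tau\in(0,1)$ with

$$\ell f(A\cup B)=\tau\,\ell f(A)+(1-\tau)\,\ell f(B).$$

The number $\tau$ may depend on $A$, $B$ and $\ell$.

Rescaling a test does not change this condition. Throughout, $\mathcal T$ is a finite family of pairwise nonproportional tests. We say that $\mathcal T$ ***forces weighted averaging*** on $X$ if every continuous rule passing all its tests is a weighted average.

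**Definition 3.**

1. $\mathcal T$ is ***connected*** if there is no decomposition $(\mathbb R^d)^*=U_1\oplus U_2$ into nonzero subspaces with $\mathcal T\subseteq U_1\cup U_2$.
2. $\mathcal T$ is ***graphic*** if there is a basis $\lambda_1,\dots,\lambda_d$ of $(\mathbb R^d)^*$ such that, with $\lambda_0=0$, each test is a multiple of some $\lambda_i-\lambda_j$.
3. Two tests form a ***series pair*** if, on some vector, they are nonzero and all other tests vanish.

These are the usual matroid notions (Oxley, 2011). A *relation* is a family $(c_\ell)$ with $\sum c_\ell\ell=0$, and a *circuit* is a minimal dependent set of tests. The relations supported on circuits span all relations.

Suppose that $\mathcal T$ is connected. Then it spans $(\mathbb R^d)^*$, and each test lies in a circuit. A family of numbers $(t_\ell)$ has the form $(\ell(v))$ exactly when it is annihilated by every relation. Hence two tests form a series pair exactly when their coefficients in all relations are in a fixed nonzero ratio. This partitions $\mathcal T$ into *series classes*. **We always rescale a connected family so that every relation is constant on each series class.**

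**Definition 4.** A series pair $\{\ell,\ell'\}$ of a connected family is ***separated on $X$*** if one of the intervals $\ell(X)$, $\ell'(X)$ is bounded above and the other is bounded below.

### 2.2. Three ways to pass the tests

Weighted averages pass every test. The following continuous rules pass only some.

**Example 1 (split averages).** If $\mathcal T$ is not connected, choose coordinates $x=(x',x'')$ in which each test depends on only one of the two parts. Average $x'$ with equal weights and $x''$ with a nonconstant continuous weight $w$. This rule passes $\mathcal T$. If $x$ and $y$ differ in both parts and $w(x)\ne w(y)$, then $f(\{x,y\})$ is off the segment $[x,y]$.

**Example 2 (exponential averages).** Let $\mathcal T$ be graphic, with $\lambda_0,\dots,\lambda_d$ as in Definition 3. For a continuous $w>0$, define $f$ by

$$\lambda_i f(A)=\log\frac{\sum_{x\in A}w(x)e^{\lambda_i(x)}}{\sum_{x\in A}w(x)}.\tag{2.1}$$

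The number $e^{(\lambda_i-\lambda_j)f(A)}$ is the average of $e^{(\lambda_i-\lambda_j)(x)}$ over $A$ with weights $w(x)e^{\lambda_j(x)}$. So $f$ passes $\mathcal T$.

If $\lambda_1(y-x)=-\lambda_2(y-x)\ne0$, strict convexity of the exponential gives $(\lambda_1+\lambda_2)(f(\{x,y\})-x)>0$. Thus $f(\{x,y\})\notin[x,y]$.

**Example 3 (polynomial averages).** Let $\mathcal T$ be connected, and divide each series class into *blocks*. Choose real numbers $\gamma_\ell$ such that the intervals $J_\ell=\ell(X)+\gamma_\ell$ are pairwise disjoint within each block. For a block $G$, put

$$q^G_x(s)=\prod_{\ell\in G}\bigl(s-\ell(x)-\gamma_\ell\bigr).$$

Given a continuous $w>0$, define $f(A)$ by requiring $\ell f(A)\in\ell(X)$ for all tests and

$$q^G_{f(A)}=\frac{\sum_{x\in A}w(x)\,q^G_x}{\sum_{x\in A}w(x)}\qquad\text{for every block }G.\tag{2.2}$$

We check that this defines a rule. On $J_\ell$, the sign of $q_x^G(s)$ is that of $s-\ell(x)-\gamma_\ell$ times a sign independent of $x$ and $s$. So the right side of (2.2) has a root $t_\ell+\gamma_\ell$ in each $J_\ell$, and it has no other roots. Comparing second coefficients shows that $\sum_{\ell\in G}t_\ell$ is the weighted average of $\sum_{\ell\in G}\ell(x)$. Relations are constant on blocks, so they annihilate $(t_\ell)$. Hence $t_\ell=\ell f(A)$ for a unique vector $f(A)$.

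The polynomial $q^G_{f(A\cup B)}$ is a strict convex combination of $q^G_{f(A)}$ and $q^G_{f(B)}$. The same sign rule therefore shows that $f$ passes $\mathcal T$.

If all blocks are singletons, $f$ is a weighted average. Suppose instead that $w=1$ and that some block has two members. Write $a<b$ for the two corresponding functions $\ell+\gamma_\ell$. Choose $x,y$ with $a(x)<a(y)$ and $b(x)<b(y)$. If $p=f(\{x,y\})$ were equal to $(1-\tau)x+\tau y$, then evaluating (2.2) at $a(p)$ and at $b(p)$ would give

$$\frac{\tau}{1-\tau}=\frac{b(y)-a(p)}{b(x)-a(p)}>1,\qquad \frac{\tau}{1-\tau}=\frac{b(p)-a(y)}{b(p)-a(x)}<1.$$

So this rule is not a weighted average.

### 2.3. Main results

**Theorem 1.** *The following are equivalent.*

1. *$\mathcal T$ forces weighted averaging on $X$.*
2. *$\mathcal T$ is connected, is not graphic, and has no series pair that is separated on $X$.*

When $X$ is bounded, every series pair is separated. When $X=\mathbb R^d$, none is. For instance, the five tests

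$$x_1,\quad x_2,\quad x_3,\quad x_1+x_2+x_3,\quad x_1+x_2+2x_3$$

force weighted averaging on $\mathbb R^3$ and on the positive orthant, but not on a cube.

The next two theorems describe the rules themselves.

**Theorem 2.** *Let $X$ be open, and let $\mathcal T$ be connected and not graphic. The continuous rules passing $\mathcal T$ are exactly the polynomial averages (2.2).*

**Theorem 3.** *Let $\mathcal T$ be connected and graphic, with no series pair. The continuous rules passing $\mathcal T$ are exactly the weighted averages and the exponential averages (2.1), where $(\lambda_i)$ ranges over the bases allowed by Definition 3.*

**Remark 1.** Strictness is needed, in contrast with Theorem 4 of Hamze Bajgiran and Owhadi (2021). Given finitely many tests in the plane, choose coordinates in which each is a multiple of $\alpha x_1-\beta x_2$ with $\alpha,\beta\ge0$. The coordinatewise maximum is continuous, and it satisfies Definition 2 for all these tests if $\tau\in[0,1]$ is allowed.

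**Remark 2.** Theorem 1 covers every family. We do not list all the rules for disconnected families or for graphic families with series pairs.

## 3. Preference aggregation and duality

Interpret $\ell f(A)$ as the value that a group $A$ assigns to a prospect $\ell$. Passing $\ell$ is then the extended Pareto condition for comparisons between this prospect and sure amounts. If two disjoint groups are both willing to buy it at a price $t$, then so is their union, and strictly so if one group is. The same holds for selling.

The duality theorem of Hamze Bajgiran and Owhadi (2021, Theorem 5) uses comparisons in all directions. For continuous rules, the number of prospects needed is exactly $d+2$.

**Corollary 1.** *No family of at most $d+1$ tests forces weighted averaging. A family of $d+2$ tests does so whenever every $d$ of them are independent.*

*Proof.* A connected family of at most $d+1$ tests is a circuit $\ell_0+\dots+\ell_d=0$. Its partial sums give a basis as in Definition 3, so it is graphic.

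Now take $d+2$ tests, every $d$ of which are independent. They contain a spanning circuit, so they are connected. At most $d-1$ of them vanish on a given nonzero vector, so there is no series pair. A graph with $d+1$ vertices and $d+2$ edges has a cycle of length at most $d$, so the family is not graphic. ∎

## 4. Belief formation

Let $\Omega=\{1,\dots,m\}$ and $X=\Delta(\Omega)$. We identify the affine hull of $X$ with $\mathbb R^{m-1}$. Up to an irrelevant constant, the probability of a nontrivial event is a test. Complementary events give the same test.

### 4.1. All events

**Corollary 2.** *Let $m\ge4$, and let $f:X^*\to\Delta(\Omega)$ be a continuous rule. The following are equivalent.*

1. *For every event $E$ and all disjoint $A,B$, the probability $f(A\cup B)(E)$ lies strictly between $f(A)(E)$ and $f(B)(E)$ if these differ, and equals them otherwise.*
2. *$f$ is a weighted average, that is, a linear opinion pool.*

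*For $m=3$ the equivalence fails.*

*Proof.* The singleton events form a spanning circuit, so the family is connected. It has $2^{m-1}-1>\binom m2$ members, so it is not graphic.

Let $v\ne0$ be a signed measure of total mass zero, with $v(\{i\})\ne0$. For each $E\not\ni i$, at least one of $v(E)$ and $v(E\cup\{i\})$ is nonzero. Thus at least $2^{m-2}\ge4$ tests detect $v$, and there is no series pair. Theorem 1 applies.

For $m=3$, every event is an interval or the complement of one. Formula (4.1) below is then a counterexample. ∎

### 4.2. Interval events

When the states are ordered, one may wish to test only intervals. Write $H_k(p)=p(\{1,\dots,k\})$.

**Corollary 3.** *Let $m\ge4$. A continuous rule passes all interval events if and only if it is a linear pool, or there are $\theta\neq0$ and a continuous $w>0$ such that*

$$H_k(f(A))=\frac1\theta\log\frac{\sum_{x\in A}w(x)e^{\theta H_k(x)}}{\sum_{x\in A}w(x)}\qquad(0\le k\le m).\tag{4.1}$$

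*Proof.* The right side of (4.1) is nondecreasing in $k$ and runs from $0$ to $1$, so it defines a belief. The tests are $H_i-H_j$ for $0\le j<i<m$, which are the edges of the complete graph $K_m$. They are connected, and at least $m-1\ge3$ of them detect each nonzero vector. So Theorem 3 applies.

It remains to identify the bases $(\lambda_i)$. A cycle-preserving edge bijection between 3-connected graphs comes from a vertex bijection, by Whitney's theorem (see Oxley, 2011). After relabelling, we therefore have $\lambda_i-\lambda_j=\theta_{ij}(H_i-H_j)$. Summing around triangles shows that all $\theta_{ij}$ have one value $\theta$. The relabelled $\lambda_0$ need not vanish, but absorbing $e^{\lambda_0}$ into $w$ gives (4.1). ∎

## 5. Flows and random assignments

Let $N$ be a 3-connected simple graph with oriented edges. Let $X$ be a convex set with nonempty interior in the affine space of flows with prescribed net supplies at the vertices. The tests are the flows on the individual edges.

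**Corollary 4.** *The edge tests force weighted averaging if and only if $N$ is not planar.*

*Proof.* The circuits of tests are the minimal edge cuts of $N$. Since $N$ is 3-connected, the tests are nonzero, pairwise nonproportional and connected. A nonzero circulation uses at least three edges, so there is no series pair.

If $N$ is planar, circulations are differences of potentials on its faces, and the tests are graphic. Conversely, if the tests are graphic, the minimal cuts of $N$ are the cycles of another graph. By Whitney's planarity criterion (see Oxley, 2011), this implies that $N$ is planar. ∎

The case $N=K_{n,n}$ covers random assignments. For $n\ge3$, a continuous rule on doubly stochastic $n\times n$ matrices that strictly averages each entry separately must be a weighted average of matrices.

## 6. Related literature

The closest results are Theorems 1 and 4 of Hamze Bajgiran and Owhadi (2021), the concatenation theorem of Billot, Gilboa, Samet and Schmeidler (2005), and the characterization of continuous average choice by Ahn, Echenique and Saito (2018). All of them assume that the merged output lies on a segment. So does the recent characterization of associative density fusion by Thapa, Darijani, Beyerer and Staab (2026). For continuous, strictly averaging rules on a convex set of outputs, Theorem 1 identifies exactly which finite parts of that assumption suffice.

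McConway (1981) and Wagner (1982) derive linear pooling from eventwise independence, under which the pooled probability of an event depends only on the individual probabilities of that event. Dietrich and List (2017) extend this approach to general agendas. Corollary 2 assumes no such independence. Mongin (1995) derives linear pooling from Pareto conditions on events for nonatomic measures, using Lyapunov's convexity theorem. That argument is unavailable on a finite state space.

The functions $V_{\ell,t}$ in the Appendix correspond to the quasideviations of Páles (1982) and the identification functions of Steinwart, Pasin, Williamson and Zhang (2014). Those works allow repeated observations or arbitrary mixtures, whereas here the functions must be constructed from sets. Ratios of expectations with a common denominator also play a special role in vector-valued elicitation (Frongillo and Kash, 2015; Fissler and Ziegel, 2016).

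The geometric tools come from the theory of webs. Graf and Sauer (1924) related hexagonal webs of lines to cubic curves. The converse of Abel's theorem extends this to general linear webs; see Griffiths (1976) and Pereira and Pirio (2015). The moment computation in Lemma 5 is a version of Darboux's classical argument for that converse. We run it without smoothness by integrating indicators of superlevel sets, as in the kinetic formulation of Lions, Perthame and Tadmor (1994). What is added here is the comparison of different circuits, which confines each algebraic component to one series class and leads to the exact criterion.

The general-position case of Corollary 1 has classical geometric counterparts, beginning with Kasner's theorem on four families of lines in the plane. Artstein-Avidan and Slomka (2017) review these results and prove related ones. The root argument in Example 3 is the familiar one for polynomials with a common interlacing; see Marcus, Spielman and Srivastava (2015).

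## Appendix

Until Section A.6, $X$ is open, $\mathcal T$ is connected, and $f$ is a continuous rule passing $\mathcal T$. By induction on $|A|$, the number $\ell f(A)$ lies between the least and greatest values of $\ell$ on $A$. For a function $V$, we write $V(A)=\sum_{x\in A}V(x)$.

### A.1. Additive representation of a threshold

Fix $\ell\in\mathcal T$ and $t\in\ell(X)$. Call $A\in X^*$ *positive*, *null* or *negative* according to the sign $\sigma(A)$ of $\ell f(A)-t$. We use the same words for points. Two facts are immediate:

- If $A,B$ are disjoint and $\sigma(B)\in\{0,\sigma(A)\}$, then $\sigma(A\cup B)=\sigma(A)$.
- A nonzero sign is unchanged when one point of the set is moved slightly.

Since $d\ge2$, there are infinitely many null points, and removing a finite set leaves $X$ connected. Let $Y=Y_{\ell,t}$ be the union of all null sets.

**Lemma 1.**

(a) *If $x\notin Y$, then every set containing $x$ has the sign of $x$.*

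(b) *$Y$ contains a neighborhood of each null point.*

(c) *There is a continuous $V=V_{\ell,t}:Y\to\mathbb R$ with $\operatorname{sgn}V(A)=\sigma(A)$ for all $A\in Y^*$.*

*Proof.* For (a), move the other points of the set, one at a time and without collisions, to null points. The set is never null, so its sign does not change. At the end it has the sign of $x$.

For (b), let $p$ be null, $u^+$ positive and $u^-$ negative. For $x$ near $p$, the sets $\{x,u^+\}$ and $\{x,u^-\}$ have opposite signs. So $x\in Y$ by (a).

We prove (c) in four steps. Consider the real vector space with basis $[x]$, $x\in X$, and put $[A]=\sum_{x\in A}[x]$.

**Step 1: an order.** We claim that no nontrivial nonnegative combination of the vectors $\sigma(A)[A]$, with $\sigma(A)\ne0$, vanishes. Otherwise one with integer coefficients vanishes. This gives

$$\sum_i[A_i]=\sum_j[B_j],$$

with all $A_i$ positive and all $B_j$ negative, repetitions allowed.

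If a point occurs more than once on each side, replace it in one $A_i$ and in one $B_j$ by the same new nearby point. The signs and the equality persist. After finitely many replacements, the $A_i$ and the $B_j$ are two partitions of one set. That set is both positive and negative, a contradiction.

By Zorn's lemma, the vector space therefore has a total order, compatible with addition and positive scalars, in which $[A]$ has sign $\sigma(A)$ whenever $\sigma(A)\ne0$. Absolute values of vectors refer to this order.

**Step 2: small vectors.** To any non-null set we can add a point of the opposite sign, outside any prescribed finite set, without changing its sign. Indeed, add a new null point and move it slightly.

Let $y$ be non-null. Starting from $\{y\}$, repeat this operation $n$ times. We obtain points $y_1,\dots,y_n$ of sign $-\sigma(y)$ with $\sum_i|[y_i]|<|[y]|$. One of them satisfies $|[y_i]|<|[y]|/n$, and we can repeat the argument starting from that point. Consequently, for each $\varepsilon>0$, there are a positive point $y^+$ and a negative point $y^-$, outside any prescribed finite set, with $|[y^\pm]|<\varepsilon|[y]|$.

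Now let $Z$ be null and $x\in Z$, and take $y^\pm\notin Z$. Then $Z\cup\{y^+\}$ is positive and $Z\cup\{y^-\}$ is negative. Both remain so when $x$ is replaced by a nearby point $x'$. Hence

$$|[Z]|<\varepsilon|[y]|,\qquad |[x']-[x]|<2\varepsilon|[y]|\quad\text{for all $x'$ near $x$}.\tag{A.1}$$

**Step 3: the Archimedean property.** For a non-null $y$, let $X_y$ be the set of points $x$ for which $|[x]|$ is bounded by a real multiple of $|[y]|$. We show that $Y\subseteq X_y$.

Suppose that a null set $Z$ is not contained in $X_y$. By (A.1), null points belong to $X_y$, and $|[Z]|<|[y]|$. So $Z\setminus X_y$ contains both a positive point $x^+$ and a negative point $x^-$.

By (A.1), membership in $X_y$ is constant near each point of $Y$. If $x\notin Y$ is positive, then $\{x,x^-\}$ is positive by (a). Thus $[x']>|[x^-]|$ for all $x'$ near $x$, and none of these points is in $X_y$. Negative points outside $Y$ are treated in the same way, using $x^+$. So $X_y$ is open and closed in $X$. It contains $y$, hence equals $X$, a contradiction.

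**Step 4: the function.** By (b), there is a non-null $u\in Y$. On the subspace of vectors bounded by multiples of $|[u]|$, the map

$$\nu\longmapsto\sup\{r\in\mathbb R: r|[u]|\le\nu\}$$

is linear and monotone. By Step 3, this subspace contains $[x]$ for every $x\in Y$. Let $V(x)$ be the value of the map at $[x]$. By (A.1), $V$ is continuous and $V(Z)=0$ for null $Z$.

If $A\in Y^*$ is positive, Step 2 gives a negative point $z$ with $[A]>|[z]|$. Since $u\in X_z$, we get $V(A)>0$. The negative case is symmetric. ∎

The relations among the tests now rule out points outside $Y$.

**Lemma 2.** *$Y_{\ell,t}=X$ for every $\ell\in\mathcal T$ and $t\in\ell(X)$.*

*Proof.* Fix $x\in X$, and put

$$I_\ell=\{\ell f(A):x\in A\}=\{t\in\ell(X):x\in Y_{\ell,t}\}.$$

By Lemma 1(a), this is an interval. It is open, since adding a suitable point to $A$ strictly raises or lowers $\ell f(A)$.

Suppose that some $I_\ell$ differs from $\ell(X)$. Follow a generic segment in $X$ from $x$ to a point at which $\ell$ is outside the closure of $I_\ell$. This segment avoids the finitely many flats of codimension two on which two tests take endpoint values of their intervals. So it contains a point $p$ at which exactly one test $\ell_0$ satisfies $\ell_0(p)\notin I_{\ell_0}$.

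Choose a circuit relation $\sum_{i=0}^kc_i\ell_i=0$ with $c_0\ell_0(x-p)>0$. The tests $\ell_1,\dots,\ell_k$ are independent, so there are points $y$ arbitrarily near $p$ with $c_i\ell_i(y-p)>0$ for all $i\ge1$. By Lemma 1(b), we may take $y$ interior to each $Y_{\ell_i,\ell_i(p)}$, $i\ge1$. These sets also contain $x$.

Let $A$ consist of $x$ and sufficiently many points near $y$. Lemma 1(c) gives $c_i\ell_i(f(A)-p)>0$ for $i\ge1$. Lemma 1(a) gives the same inequality for $i=0$. Their sum contradicts the relation. ∎

We now have continuous functions on all of $X$ with

$$\operatorname{sgn}V_{\ell,t}(A)=\operatorname{sgn}(\ell f(A)-t).\tag{A.2}$$

The zero set of $V_{\ell,t}$ is $\{x\in X:\ell(x)=t\}$. In particular, distinct pairs $(\ell,t)$ give nonproportional functions.

### A.2. From sets to densities

Let $K\subset X$ be compact and convex with nonempty interior. Normalize by $\max_K|V_{\ell,t}|=1$.

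**Lemma 3.** *The map $t\mapsto V_{\ell,t}|_K$ is continuous in the uniform norm.*

*Proof.* Omit $\ell$ from the notation, and fix $t$. The numbers $V_t(A)$, with $A$ avoiding any given finite set, are dense in $\mathbb R$. To see this, take many points near a point where $V_t$ is small and of the desired sign.

Consider an inequality $V_t(A)>V_t(B)$ between finite sets, possibly empty. Choose $Z$ disjoint from both, with $V_t(A\cup Z)>0>V_t(B\cup Z)$. By (A.2), this says

$$\ell f(A\cup Z)>t>\ell f(B\cup Z).$$

So the original inequality persists when $t$ and one point of $A$ or $B$ are changed slightly.

Next consider an inequality $\sum_i\epsilon_iV_t(x_i)>0$, where $\epsilon_i=\pm1$ and points may repeat. Choose pairwise disjoint sets $A_i$, avoiding these points, with

$$\epsilon_iV_t(x_i)>\epsilon_iV_t(A_i),\qquad \sum_i\epsilon_iV_t(A_i)>0.$$

All these inequalities are of the preceding kind, and each involves at most one $x_i$. Hence the inequality under consideration persists when $t$ and all the $x_i$ are changed slightly.

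Fix $u$ with $\ell(u)>t$, and apply this to inequalities $nV_t(x)\gtrless n'V_t(u)$ with integer coefficients. It follows that $(s,x')\mapsto V_s(x')/V_s(u)$ is jointly continuous at every $(t,x)$. Compactness of $K$ completes the proof. ∎

Let $D\subset C(K)$ be the open cone of strictly positive functions. Write $\langle V,\mu\rangle=\int_KV\mu\,dx$.

**Lemma 4.** *There is a continuous $F:D\to\mathbb R^d$ such that, for all $\ell\in\mathcal T$ and $t\in\ell(X)$,*

$$\operatorname{sgn}\langle V_{\ell,t},\mu\rangle=\operatorname{sgn}(\ell F(\mu)-t).\tag{A.3}$$

*Every $p\in\operatorname{int}K$ belongs to $F(D)$. For such $p$, independent tests $\ell$ give independent functions $V_{\ell,\ell(p)}|_K$.*

*Proof.* Given $\mu\in D$, take finite sets $A_n\subset K$ whose uniform distributions converge weakly to the normalized measure $\mu\,dx$. The sequence $f(A_n)$ is bounded, because the tests span. Let $F(\mu)$ be one of its limit points. By (A.2) and Lemma 3, $\langle V_{\ell,t},\mu\rangle$ is nonnegative for $t<\ell F(\mu)$, zero for $t=\ell F(\mu)$, and nonpositive for $t>\ell F(\mu)$.

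Suppose that it vanishes at two values $s<t$. Both $V_{\ell,s}$ and $V_{\ell,t}$ then change sign on $K$. Their zero sets in $K$ differ, so they are independent on $K$. A small perturbation $\mu'\in D$ of $\mu$ therefore satisfies

$$\langle V_{\ell,s},\mu'\rangle<0<\langle V_{\ell,t},\mu'\rangle.$$

This gives $t<\ell F(\mu')<s$, which is impossible. So (A.3) holds, and it implies that $F$ is continuous.

Let $\ell_1,\dots,\ell_d$ be a basis of tests, and let $p\in\operatorname{int}K$. Points near $p$ realize every strict sign pattern of the functions $V_{\ell_i,\ell_i(p)}$. Thus the image of $D$ under $\mu\mapsto(\langle V_{\ell_i,\ell_i(p)},\mu\rangle)_i$ is a convex cone meeting every open orthant. It must be all of $\mathbb R^d$. This proves independence, and any preimage $\mu$ of $0$ has $F(\mu)=p$. ∎

### A.3. Algebraic curves and series classes

From now on we also assume that $\mathcal T$ is not a single circuit. This holds in Theorems 2 and 3, because a circuit is graphic and has series pairs.

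We need two facts about a series class $S$.

- **$S$ is the intersection of the circuits containing it.** If $\ell'\notin S$, some relation is nonzero on $S$ and zero at $\ell'$. Such a relation with minimal support gives a circuit.
- **$S$ is independent.** Otherwise $S$ is itself a circuit, since circuits are unions of series classes. The restriction of any relation to $S$ is then a relation, so connectedness gives $S=\mathcal T$.

We use Bézout's theorem and two further standard facts from complex projective geometry (Harris, 1992, Lecture 18). First, a general linear projection to $\mathbb P^2$ is dominant on a variety of dimension at least two, and preserves the degree of a reduced curve. Second, an irreducible curve of degree $k$ spans a projective space of dimension at most $k$. Equality holds only for a *rational normal curve*, that is, a curve parametrized by

$$s\longmapsto R_0+sR_1+\dots+s^kR_k,\qquad s\in\mathbb C\cup\{\infty\},\tag{A.4}$$

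with independent vectors $R_j$. We call $s$ a *coordinate* on the curve. Two coordinates differ by a Möbius transformation. A coordinate is *real* if the $R_j$ can be taken real.

**Lemma 5.** *The functions $V_{\ell,t}$ span a finite-dimensional space $W\subset C(X)$. Each series class can be partitioned into blocks with the following property. For each block $G$, the points $V_{\ell,t}$, with $\ell\in G$ and $t\in\ell(X)$, lie on one rational normal curve $\Gamma_G\subset\mathbb P(W\otimes\mathbb C)$ of degree $|G|$. This curve has a real coordinate.*

*Proof.* Fix a series class $S$, a body $K$, and $p\in\operatorname{int}K$. Choose $\mu_0$ with $F(\mu_0)=p$, and write $V_\ell=V_{\ell,\ell(p)}$.

**Step 1: plane sections.** By Lemma 4, the $V_\ell|_K$ are pairwise independent. Choose $\alpha_0,\beta_0\in C(K)$ such that the ratios $\langle V_\ell,\alpha_0\rangle/\langle V_\ell,\beta_0\rangle$, $\ell\in\mathcal T$, are defined and distinct. For $(\mu,\alpha,\beta)$ near $(\mu_0,\alpha_0,\beta_0)$, put

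$$\xi_\ell(t)=\frac{\langle V_{\ell,t},\alpha\rangle}{\langle V_{\ell,t},\beta\rangle},\qquad \eta_\ell(t)=-\frac{\langle V_{\ell,t},\mu\rangle}{\langle V_{\ell,t},\beta\rangle},\qquad h_\ell(a,b)=\ell F(\mu+a\alpha+b\beta).$$

By continuity, we can choose compact intervals $T_\ell'\subset T_\ell$ around $\ell(p)$, a number $\delta>0$, and a neighborhood $\mathcal N$ of $(\mu_0,\alpha_0,\beta_0)$ such that the following hold for every triple in $\mathcal N$:

- $\xi_\ell$ and $\eta_\ell$ are continuous on $T_\ell$, and the sets $\xi_\ell(T_\ell)$ are pairwise disjoint;
- $h_\ell$ is defined for $|a|,|b|<\delta$ and takes values in the interior of $T_\ell$;
- $|\eta_\ell|<\delta/2$ on $T'_\ell$.

By (A.3), on this square,

$$h_\ell(a,b)=t\iff b+a\xi_\ell(t)=\eta_\ell(t),\tag{A.5}$$

and $\{h_\ell>t\}$ is one side of this line.

**Step 2: moments along a circuit.** Let $\sum_{\ell\in C}c_\ell\ell=0$ be a circuit relation, with $n=|C|$. For $k\ge0$, define

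$$U_k(a,b)=\sum_{\ell\in C}c_\ell\int_{\min T_\ell}^{h_\ell(a,b)}\xi_\ell(t)^k\,dt=\sum_{\ell\in C}c_\ell\int_{T_\ell}\xi_\ell(t)^k\,\mathbf 1_{\{h_\ell>t\}}\,dt.$$

The operator $\partial_a-\xi_\ell(t)\partial_b$ annihilates $\mathbf 1_{\{h_\ell>t\}}$ in the sense of distributions. Hence $\partial_aU_k=\partial_bU_{k+1}$. The relation makes $U_0$ constant, so

$$\partial_b^kU_k=\partial_a^kU_0=0\qquad(k\ge1).$$

Since $U_k$ is continuous, it is a polynomial in $b$ for each fixed $a$.

Fix $a$. Regarded as a function of the upper limits of integration, $(U_0,\dots,U_{n-1})$ is $C^1$. Its Jacobian $(c_\ell\xi_\ell^k)$ is an invertible scaled Vandermonde matrix. By the inverse function theorem, each $h_\ell(a,\cdot)$ is $C^1$. Put

$$z_\ell(b)=\xi_\ell(h_\ell(a,b)),\qquad r_\ell(b)=c_\ell\,\partial_bh_\ell(a,b).$$

Then $u_k:=\partial_bU_k=\sum_{\ell\in C}r_\ell z_\ell^k$ is a polynomial in $b$ for every $k$.

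By (A.5), $h_\ell(a,\cdot)$ is injective, so $r_\ell\ne0$ on a dense open set. Therefore

$$\det(u_{j+k})_{0\le j,k<n}=\prod_{\ell\in C}r_\ell\prod_{\{\ell,\ell'\}\subset C}(z_\ell-z_{\ell'})^2$$

is a nonzero polynomial. Write $\prod_{\ell\in C}(Z-z_\ell)=Z^n+\sum_{j<n}\pi_jZ^j$. Its coefficients satisfy

$$u_{n+k}+\sum_{j<n}\pi_ju_{j+k}=0\qquad(0\le k<n).$$

By Cramer's rule, they are rational functions of $b$.

**Step 3: comparing circuits.** Take the monic greatest common divisor in $\mathbb R(b)[Z]$ of these polynomials, over all circuits $C\supset S$. For all but finitely many $b$, it specializes to the greatest common divisor of their specializations. The $z_\ell(b)$ are distinct and the circuits intersect in $S$, so the latter is $\prod_{\ell\in S}(Z-z_\ell(b))$.

Clear denominators. We obtain a polynomial $P_a(b,Z)$ of degree $|S|$ in $Z$ with $P_a(b,z_\ell(b))=0$ for $\ell\in S$. By continuity this holds for all $|b|<\delta$. For small $a$, (A.5) then shows that $P_a(\eta-a\xi,\xi)$ vanishes on the arcs

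$$\{(\eta_\ell(t),\xi_\ell(t)):t\in T'_\ell\},\qquad \ell\in S.$$

These arcs have no isolated points, since $\eta_\ell$ is injective on $T'_\ell$. Their Zariski closure is therefore a plane curve, with reduced equation $P(\eta,\xi)=0$, say. The polynomial $P(b+aZ,Z)$ divides $P_a(b,Z)$. For all but finitely many $a$, its degree in $Z$ is the total degree of $P$. Thus $\deg P\le|S|$.

**Step 4: the curves before projection.** Let $L\subset C(K)$ be a finite-dimensional subspace containing $\mu_0,\alpha_0,\beta_0$. Regard the $V_{\ell,t}$, with $\ell\in S$ and $t\in T'_\ell$, as points of $\mathbb P(L^*\otimes\mathbb C)$. Let $\Gamma$ be the Zariski closure of these arcs.

The projections defined by triples in $\mathcal N\cap L^3$ are Zariski dense among all linear projections to $\mathbb P^2$. By Step 3, $\Gamma$ is a curve of degree at most $|S|$. It therefore spans a vector space of dimension at most $2|S|$. This bound does not depend on $L$, so the arcs span a finite-dimensional subspace of $C(K)$. Enlarge $L$ so that it separates the elements of this subspace.

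The hyperplane $\langle\,\cdot\,,\mu_0\rangle=0$ meets the arcs only in the $|S|$ points $V_\ell$, so it contains no component of $\Gamma$. By Bézout's theorem, a component of degree $k$ contains at most $k$ of these points. The degrees sum to at most $|S|$. Hence each component of degree $k$ contains exactly $k$ of the points, and each point lies on just one component.

These $k$ points are independent, by Lemma 4 and the independence of $S$. The component also leaves the hyperplane, so it spans a $\mathbb P^k$ and is a rational normal curve. It has infinitely many real points. It is therefore defined over $\mathbb R$ and has a real coordinate. For $t$ near $\ell(p)$, the point $V_{\ell,t}$ stays on the component through $V_\ell$.

**Step 5: globalization.** Irreducible curves that share an arc coincide. Varying $p$, we see that for each $\ell\in S$ the whole family $V_{\ell,t}|_K$, $t\in\ell(\operatorname{int}K)$, lies on one such curve. In particular, it spans a space of dimension at most $|S|+1$.

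Finitely many functions that are independent on $X$ are independent on every sufficiently large $K$. So $W$ is finite-dimensional, and restriction to a large $K$ is injective on $W$. Letting $K$ increase gives one curve in $\mathbb P(W\otimes\mathbb C)$ for each test. Group the tests in $S$ according to their curves. By Step 4, the size of each group is the degree of its curve. ∎

From now on, $K$ is large enough that restriction to $K$ is injective on $W$.

### A.4. The parametrization of each curve

Given a coordinate on $\Gamma_G$, let $s_\ell(t)$ be the coordinate of $V_{\ell,t}$. It is continuous and injective in $t$.

**Lemma 6.** *Each block $G$ has one of the following two types.*

- ***Additive:*** *in some real coordinate, $s_\ell(t)=t+\gamma_\ell$ for all $\ell\in G$.*
- ***Multiplicative:*** *in some coordinate, $s_\ell(t)=\gamma_\ell e^{\kappa_Gt}$ for all $\ell\in G$, with $\gamma_\ell,\kappa_G\in\mathbb C\setminus\{0\}$.*

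*If all blocks are singletons, all coordinates and constants can be taken real.*

*Proof.* Let $C\supset G$ be a circuit. It has at least three members and at least two blocks. Choose distinct $\ell_1,\ell_2,\ell_3\in C$, not all in one block, and let $c_1,c_2,c_3$ be their coefficients in the circuit relation. Take $p$, $\mu_0$ and $V_\ell$ as in the proof of Lemma 5.

By Lemma 4, the $V_\ell$ with $\ell\in C\setminus\{\ell_3\}$ are independent. So there is an affine plane $\Pi\subset C(K)$ through $\mu_0$ on which $V_{\ell_1},V_{\ell_2}$ are affine coordinates and on which $V_\ell$ vanishes for all $\ell\in C\setminus\{\ell_1,\ell_2,\ell_3\}$. Near $\mu_0$ in $\Pi$, the functions $t_i=\ell_iF$ satisfy

$$c_1t_1+c_2t_2+c_3t_3=\text{constant}.\tag{A.6}$$

Any two of their level sets through $\mu_0$ meet only at $\mu_0$. By (A.3), these level sets are therefore three distinct lines.

On each curve, start with a real coordinate that is finite at all the points $V_\ell$. For a block $G'\subset C$, the numbers $s_\ell(\ell F(\mu))$, $\ell\in G'$, are the distinct roots of the nonzero polynomial $\sum_js^j\langle R_j,\mu\rangle$. On $\Pi$, divide out the constant roots belonging to tests other than $\ell_1,\ell_2,\ell_3$. The quotient has coefficients that are affine functions on $\Pi$. Put $s_i=s_{\ell_i}(t_i)$.

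**Case 1: the three tests lie in different blocks.** Each $s_i$ is then a nonconstant ratio of affine functions. Its level lines pass through a point $o_i\ne\mu_0$ of the projective completion of $\Pi$. The three lines $\mu_0o_i$ are distinct. So the $o_i$ are distinct, and no line through two of them contains $\mu_0$.

Suppose that the $o_i$ lie on one line $M=0$. Choose equations $M_i=0$ for the lines $\mu_0o_i$, with $M_3=M_1+M_2$. Real Möbius changes give $s_i=M_i/M$, and hence $s_3=s_1+s_2$.

Otherwise, let $M_i=0$ be the side of the triangle $o_1o_2o_3$ opposite $o_i$. Real Möbius changes give $s_1=M_2/M_3$, $s_2=M_3/M_1$ and $s_3=M_2/M_1$. Hence $s_3=s_1s_2$.

**Case 2: $\ell_1$ and $\ell_2$ lie in the same block.** Then $c_1=c_2$, and $s_1,s_2$ are the roots of $q(s)=q_2s^2+q_1s+q_0$, with each $q_j$ affine on $\Pi$. The span of the $q_j$ contains $V_{\ell_1}|_\Pi$ and $V_{\ell_2}|_\Pi$, and $q_2(\mu_0)\ne0$. So the $q_j$ form a basis of the affine functions. They identify the projective completion of $\Pi$ with the projective plane of real binary quadratics.

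As in Case 1, the level lines of $s_3$ pass through a point $o_3\neq\mu_0$, which is now a quadratic $q^*$. Neither $s_1(\mu_0)$ nor $s_2(\mu_0)$ is a root of $q^*$, since the three level lines through $\mu_0$ are distinct.

If $q^*$ has a double root, move that root to $\infty$. Then $s_3$ is a Möbius function of $q_1/q_2$, and we can arrange $s_3=s_1+s_2$ by real changes of coordinate.

Otherwise, move the two roots to $0$ and $\infty$. Then $s_3$ is a Möbius function of $q_0/q_2$, and we can arrange $s_3=s_1s_2$. If the roots were real, the coordinates remain real. If they were complex conjugates, the $s_i$ now lie on circles centered at $0$.

**Completing the proof.** In every case $\theta_3=\theta_1+\theta_2$, where $\theta_i$ is $s_i$, $\log|s_i|$ or $\arg s_i$. The pair $(\theta_1,\theta_2)$ is a local coordinate system on $\Pi$, and $t_i$ is a continuous injective function of $\theta_i$.

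Thus (A.6) is Pexider's equation $\psi_1(\theta_1)+\psi_2(\theta_2)=\psi_3(\theta_1+\theta_2)$ on an open rectangle. Its continuous solutions are affine with a common slope. After rescaling the coordinates in the additive case, this gives one of the two stated formulas locally for each of the three tests. In Case 2, the formulas for $\ell_1$ and $\ell_2$ use the same coordinate and the same exponent, because $c_1=c_2$.

Since $p$ was arbitrary, each map $t\mapsto V_{\ell,t}\in\Gamma_G$ is real analytic. So the local formulas hold on all of $\ell(X)$.

Finally, fix $\ell_1\in G$. The Schwarzian derivative of $s_{\ell_1}$ does not depend on the coordinate. It equals $0$ in the additive case and $-\kappa^2/2$ in the multiplicative case. The type is therefore determined. The coordinate is determined up to translation in the first case, and up to $s\mapsto cs^{\pm1}$ in the second. Applying Case 2 to each $\ell_2\in G\setminus\{\ell_1\}$ gives one coordinate for the whole block. If all blocks are singletons, only Case 1 occurs, and everything is real. ∎

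### A.5. Proof of Theorems 2 and 3 for open $X$

Examples 2 and 3 show that the listed rules pass $\mathcal T$. We prove the converse.

For a block $G$ of size $k$, use the coordinate from Lemma 6, and write $R^G_0,\dots,R^G_k$ for the vectors in (A.4). Regard them both as functions on $X$ and as linear functionals of $\mu$. Put $y_G=\sum_{\ell\in G}\ell$. Every relation among the tests has the form $\sum_Gc_Gy_G=0$.

For $\mu\in D$, the polynomial $\sum_js^j\langle R^G_j,\mu\rangle$ is nonzero and has the $k$ distinct finite roots $s_\ell(\ell F(\mu))$. Vieta's formulas give the following identities on $D$:

$$y_GF=-\frac{R^G_{k-1}}{R^G_k}+\text{constant}\qquad\text{for additive }G,\tag{A.7}$$

$$\kappa_G\,d(y_GF)=\frac{dR^G_0}{R^G_0}-\frac{dR^G_k}{R^G_k}\qquad\text{for multiplicative }G.\tag{A.8}$$

Restrict to a generic line meeting $D$, with parameter $b$. On this line, nonproportional functionals among the $R_j^G$ have distinct complex zeros. The derivative of (A.7) is a nonzero multiple of $(b-b_G)^{-2}$, where $b_G$ is the zero of $R_k^G$. Formula (A.8) gives a difference of two simple fractions.

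Put all multiplicative blocks in one group. Group the additive blocks according to the proportionality class of their leading coefficients $R_k^G$. By uniqueness of partial fractions, the restriction of a relation to any one group is again a relation. Since $\mathcal T$ is connected, there is only one group.

**Case 1: all blocks are additive, with proportional leading coefficients.** Rescale the parametrizations so that all leading coefficients equal one real function $w$. Within a block, the intervals $\ell(X)+\gamma_\ell$ are disjoint, since distinct pairs $(\ell,t)$ give distinct points of $\Gamma_G$.

For $x\in X$, the polynomial $\sum_js^jR^G_j(x)$ is nonzero and vanishes at each $\ell(x)+\gamma_\ell$, by (A.2). Hence

$$\sum_js^jR_j^G(x)=w(x)\,q_x^G(s),\qquad w(x)\ne0.$$

Since $w$ is continuous, we may take $w>0$. Sum over $x\in A$. By (A.2), the resulting polynomial vanishes at each $\ell f(A)+\gamma_\ell$. This is (2.2), so $f$ is a polynomial average.

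**Case 2: all blocks are multiplicative.** We show that $\mathcal T$ is graphic. Form a directed graph whose vertices are the proportionality classes of the functions $R_0^G$ and $R_k^G$. For each block $G$, draw an edge from $R_k^G$ to $R_0^G$.

The set $F(D)$ has nonempty interior. So (A.8) and uniqueness of partial fractions show that, for complex coefficients,

$$\sum_Gc_Gy_G=0\iff(c_G/\kappa_G)_G\text{ is a circulation}.$$

Circuits therefore correspond to cycles. For the real relation of a circuit, the numbers $c_G/\kappa_G$ agree up to sign, so the exponents along it have real ratios. By connectedness, $\kappa_G=\kappa\rho_G$ for one complex number $\kappa$ and nonzero real numbers $\rho_G$.

Subdivide the edge $G$ into a directed path whose edges are the tests $\ell\in G$. The relations among the forms $\rho_G\ell$ are exactly the real circulations of the subdivided graph. This graph is connected, because $\mathcal T$ is. It has $d+1$ vertices, because $\mathcal T$ has rank $d$.

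Summing the forms along paths from a base vertex gives linear functionals $\lambda_0=0,\lambda_1,\dots,\lambda_d$ with $\rho_G\ell=\lambda_i-\lambda_j$ on the edge $\ell$ from $j$ to $i$. The functionals $\lambda_1,\dots,\lambda_d$ span, so they form a basis. Thus $\mathcal T$ is graphic.

Under the hypotheses of Theorem 2, only Case 1 can occur. This proves Theorem 2.

Under the hypotheses of Theorem 3, all blocks are singletons, so Case 1 gives a weighted average. In Case 2, everything is real, and we take $\kappa=1$. For a test $\ell$, the function $V_{\ell,t}$ is proportional to $R_0+\gamma_\ell e^{\kappa_\ell t}R_1$. By (A.2),

$$R_0(x)=-\gamma_\ell e^{\kappa_\ell\ell(x)}R_1(x),$$

and neither function vanishes on $X$.

Choose a positive representative $Q_i$ of each vertex. The last identity says that $Q_ie^{-\lambda_i}$ and $Q_je^{-\lambda_j}$ are proportional along each edge. So we may rescale to obtain $Q_i=we^{\lambda_i}$ for one continuous $w>0$. Then $V_{\ell,t}$ is proportional to $w(e^{\lambda_i}-e^{\kappa_\ell t}e^{\lambda_j})$, and (A.2) gives

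$$(\lambda_i-\lambda_j)f(A)=\log\frac{\sum_{x\in A}w(x)e^{\lambda_i(x)}}{\sum_{x\in A}w(x)e^{\lambda_j(x)}}.$$

Summing along a path from the base vertex gives (2.1). ∎

### A.6. Boundary points and proof of Theorem 1

Let $X$ now be any convex set with nonempty interior. Let $f$ be a continuous rule passing a connected family. Suppose that its restriction to $\operatorname{int}X$ is a weighted or exponential average. There it satisfies

$$\phi(f(A))=\frac{\sum_{x\in A}w(x)\phi(x)}{\sum_{x\in A}w(x)},\tag{A.9}$$

where $\phi(x)=x$ or $\phi(x)=(e^{\lambda_i(x)})_{i=1}^d$.

Take $x\in X$ and an interior point $y\ne x$. Some test distinguishes them, so $f(\{x,y\})\notin\{x,y\}$. Let $x'\to x$ through the interior. Continuity and (A.9) show that $w(x')/(w(x')+w(y))$ has a limit in $(0,1)$. Thus $w$ extends to a positive continuous function on $X$. Formula (A.9) extends to all of $X^*$ by moving one point at a time. This completes the proof of Theorem 3.

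To prove Theorem 1, suppose first that its second condition holds. By Theorem 2, any continuous rule passing $\mathcal T$ is a polynomial average on $\operatorname{int}X$. Two tests in one block would form a separated series pair, so all blocks are singletons. The rule is therefore a weighted average on $\operatorname{int}X$, and hence on $X$.

Conversely, suppose that the second condition fails. If $\mathcal T$ is disconnected, use Example 1. If it is graphic, use Example 2. Otherwise it has a separated series pair. Translate the two ranges so that they are disjoint, and use Example 3 with $w=1$ and this pair as the only nonsingleton block. In each case we obtain a continuous rule that passes $\mathcal T$ and is not a weighted average. ∎
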